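\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Which Settlement Rules Make Competition Among Self-Scheduling Storage Firms Stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Competition among energy storage firms is usually studied at equilibrium, but it has remained unclear which market rules let the firms reach that equilibrium. We answer this question for lossless, power- and energy-limited firms that schedule themselves. Each period is settled by a common smooth rule whose marginal payment increases with total generation and with the firm's own charging power. Call the rule separable if, up to an increasing transformation, this marginal payment is a function of generation plus a function of own power. Under a separable rule, best-response and gradient dynamics converge globally in every market, at any adjustment speeds. Under any other rule in our class, there is a market in which no smooth, nondegenerate adjustment process that rests at best responses is stable for all speeds, even if it uses memory and full knowledge of the market. These markets are large, worst-case constructions. In particular, for firms that are small relative to the curvature of the supply curve, marginal pricing is stable in every market if and only if that curve is affine or exponential. Finally, a correction to the marginal-price payment, of third order in the firm's power, restores global stability for every smooth supply curve with positive slope.
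\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{torage} fleets are now large enough to move wholesale electricity prices. Predictions of their profit, and of their effect on consumers, usually rest on a Nash equilibrium of a game among storage firms \cite{Cruise,Huang,Jiang}. Such a prediction is useful only if firms that keep reacting to one another settle at that equilibrium.

Navon, Belikov, Orda and Levron \cite{Navon} questioned this premise. They showed that best responses can cycle when two firms bid prices for absorbing the energy that inflexible power plants cannot make room for. They argued that earlier models overlook instability by neglecting such limitations, and asked how a stable market should be designed. Their cycle is one of price undercutting, however, and it needs firms to be paid their own bids. In the earlier models, firms choose quantities and are paid the marginal price. Two questions therefore remain: is this standard market stable, and which other payment rules are?

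A linear supply curve is the well-understood case. It gives a unique equilibrium \cite{Cruise,Jiang} and a potential game \cite{Brock}. Brock \emph{et al.} \cite{Brock} point out that the convergence guarantee is lost for a realistic curve, whose price collapses under excess renewable generation, although their experiments with identical firms still converge. Single-period theory also suggests that nonlinearity is harmless, since a Cournot market with strategic substitutes has a substitute for a potential even when demand is nonlinear \cite{Dubey}. For the related atomic splittable congestion games, equilibria are unique on polymatroids \cite{HT,HarksU}. Harks \cite{HarksM} characterizes the costs for which Frank--Wolfe dynamics are stable when strategy sets are unrestricted, and continuous best responses in concave games are studied in \cite{CBR}.

In this paper we determine exactly which settlement rules are stable for storage, with a negative half that is not tied to any one dynamic. We consider lossless self-scheduling firms and smooth period-by-period rules that satisfy the monotonicity assumptions of Section~\ref{sec:assume}. The contributions are as follows.
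\begin{itemize}
\item We prove a dichotomy (Theorem~\ref{thm:main}). If the marginal payment has the form $\chi(u(y)+v(p))$, where $y$ is total generation and $p$ is own power, then every market is globally stable under best-response and gradient dynamics. Otherwise there is one market, of batteries with constant ratings, in which every admissible adjustment process is unstable for some adjustment speeds. Admissible means smooth, nondegenerate and at rest at best responses; memory and full information are allowed.
\item We deduce that marginal pricing, with firms that are small relative to the curvature of the supply curve, is stable in every market exactly when that curve is affine or exponential (Corollary~\ref{cor:lmp}). In the worst case, therefore, the concern of \cite{Navon} is justified in the standard model too.
\item We give a repair (Corollary~\ref{cor:fix}). Pricing a trade of size $p$ at the average of the supply curve between $y-p$ and $y+p$ is stable for every smooth curve with positive slope, and for firms of any size.
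\end{itemize}

Several ideas come from other settings. Affine and exponential costs also characterize the \emph{existence} of pure equilibria in weighted congestion games \cite{HK}, and a potential is necessary for existence in cost-sharing games \cite{GMW}. Here the equilibrium always exists and is unique, and only its stability is at stake. Hart and Mas-Colell \cite{HM} proved an impossibility result for dynamics that ignore rivals' payoffs, which memory can circumvent \cite{SA}. We restrict information in no way, and ask instead for robustness to speeds, as in $D$-stability \cite{AM} and decentralized integral control \cite{CM}. The positive half uses a best-response potential in the sense of \cite{Voorneveld}.

Section~\ref{sec:prob} sets out the model and Section~\ref{sec:analysis} proves the dichotomy. Section~\ref{sec:app} applies it to marginal pricing and works through a one-day example. Section~\ref{sec:conc} concludes.

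\section{Problem Formulation}\label{sec:prob}

\subsection{System Model}

We use the storage model of \cite{Navon}, with unit time step and with power ratings added.
\begin{itemize}
\item \textbf{Net load.} A known real signal $p_{L,k}$, $k=0,\dots,K-1$.
\item \textbf{Storage.} Firm $m=1,\dots,M$ charges at power $p_{m,k}$, which is negative when it discharges. Its stored energy is $e_{m,k}=e_{m,0}+\sum_{i<k}p_{m,i}$, with $e_{m,0}\in[0,e_{m,\max}]$ given. The feasible schedules $p_m$ form the polytope $S_m$ defined by
\begin{equation}
\begin{gathered}
-r_m^-\le p_{m,k}\le r_m^+,\\
0\le e_{m,k}\le e_{m,\max},\qquad e_{m,K}=e_{m,0}.
\end{gathered}
\end{equation}
\item \textbf{Generation.} Power balance requires generation $y_k=p_{L,k}+\sum_m p_{m,k}$, net of curtailment, at cost $c_g(y_k)$. The supply curve is $\pi=c_g'$, defined on $\R$. A minimal plant output is represented by a steep fall of $\pi$, rather than by a hard constraint.
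\end{itemize}

\subsection{Settlement Rule}

In each period, firm $m$ pays the operator $\varphi(y_k,p_{m,k})$. We call $\varphi$ the \emph{settlement rule}. It is defined on $\R\times(-\rho,\rho)$, where $0<\rho\le\infty$. Marginal pricing is the rule $\varphi(y,p)=p\,\pi(y)$.

A \emph{market} consists of a horizon, a net load, and finitely many firms with ratings $r_m^\pm\in(0,\rho)$.

\subsection{Storage Firms' Optimization Problem}

Given the other schedules, firm $m$ solves
\begin{equation}\label{eq:firm}
\min_{p_m\in S_m}\ J_m(p)=\sum_k\varphi(y_k,p_{m,k}).
\end{equation}
The firm accounts for its effect on $y_k$. Its \emph{marginal payment} is therefore $g=\varphi_y+\varphi_p$, where subscripts denote partial derivatives. We write $g_m=(g(y_k,p_{m,k}))_k$ for the gradient of $J_m$ in $p_m$, and $B_m(p)$ for the solution of \eqref{eq:firm}.

\subsection{Game Model}

A profile $p^*$ is an equilibrium if $p_m^*=B_m(p^*)$ for all $m$. We consider three standard dynamics, with speeds $\kappa_m>0$.
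\begin{itemize}
\item \textbf{Sequential best response.} One firm at a time replaces $p_m$ by $B_m(p)$. The order of moves is periodic and includes every firm, possibly several times per cycle.
\item \textbf{Continuous best response.} $\dot p_m=\kappa_m(B_m(p)-p_m)$.
\item \textbf{Gradient play.} $\dot p_m=\kappa_m h_m$, where $h_m$ is the projection of $-g_m$ on the tangent cone of $S_m$ at $p_m$ \cite{DN}.
\end{itemize}
A general \emph{adjustment process} has the form
\begin{equation}\label{eq:process}
\dot p_m=\kappa_mF_m(p,w),\qquad \dot w=G(p,w).
\end{equation}
The finite-dimensional memory $w$ may hold forecasts, averages, or signals published by the operator. The maps $F_m$ and $G$ may depend on all the data of the market.

\section{Formal Analysis}\label{sec:analysis}

\subsection{Definitions}

\begin{itemize}
\item A rest point is \emph{globally stable} if it is Lyapunov stable and attracts every trajectory. It is \emph{unstable} if it is not Lyapunov stable.
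\item The settlement rule is \emph{separable} if
\begin{equation}\label{eq:sep}
g(y,p)=\chi\big(u(y)+v(p)\big)
\end{equation}
for some $C^1$ functions $\chi,u,v$ with positive derivatives.
\item Process \eqref{eq:process} is \emph{admissible} at an equilibrium $p^*$ if there are a memory state $w^*$ and faces $S_m'\ni p_m^*$ of $S_m$ (possibly $S_m$ itself) such that the following hold for $(p,w)$ near $(p^*,w^*)$ with $p\in\prod_mS_m'$.
\begin{enumerate}
\item[R1)] $F_m$ and $G$ are $C^1$, and $F_m$ lies in the tangent cone of $S'_m$ at $p_m$.
\item[R2)] At $(p^*,w^*)$, $G=0$ and $\partial G/\partial w$ is invertible. Thus the memory has a local steady state $w(p)$. Put $\bar F_m(p)=F_m(p,w(p))$.
\item[R3)] A firm at its best response rests: $\bar F_m(p)=0$ if $p_m=B_m(p)$.
\item[R4)] A firm reacts to its own error at first order: $\|\bar F_m(p_m,p^*_{-m})\|\ge c\|p_m-p_m^*\|$ for some $c>0$.
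\end{enumerate}
\item We put $\theta=g_y/g_p$. We let $X_m(y)$ be the minimizer over $S_m$ of
\begin{equation}\label{eq:Psi}
\Psi_y(p_m)=\sum_k\int_0^{p_{m,k}}g(y_k,t)\,dt .
\end{equation}
This is a multi-period version of Selten's fitting-in function \cite{Selten}.
\item $\one_k$ is the $k$th unit vector, and $\one_l-\one_k$ is a \emph{transfer} from $k$ to $l$.
\end{itemize}

\subsection{Assumptions}\label{sec:assume}

\begin{enumerate}
\item[A1)] $\varphi$ is $C^3$, and $g_y>0$ and $g_p>0$ everywhere.
\item[A2)] For each $r<\rho$, $\theta$ is bounded away from zero on $\R\times[-r,r]$.
\end{enumerate}
The inequalities in A1 are the analogue of Hahn's conditions for Cournot markets \cite{Hahn}. They make $J_m$ and $\Psi_y$ strongly convex on $S_m$, so $B_m$ and $X_m$ are single-valued and locally Lipschitz. Comparing first-order conditions gives
\begin{equation}\label{eq:fit}
p_m=B_m(p)\iff p_m=X_m(y).
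\end{equation}

We use three standard facts.
\begin{enumerate}
\item[F1)] Suppose a $C^1$ vector field has, at a rest point, an eigenvalue with positive real part. Then the points whose forward orbits stay in a small neighborhood form a null set \cite[Thm.~III.7]{Shub}.
\item[F2)] A fixed point of a $C^2$ map with an eigenvalue of modulus greater than one is unstable \cite[Thm.~5.1.5]{Henry}.
\item[F3)] (Hurwitz) If holomorphic functions converge locally uniformly on a domain to a limit that is not identically zero, then each zero of the limit is a limit of their zeros.
\end{enumerate}

\subsection{Equilibrium and Separable Rules}

Lemmas~\ref{lem:transfer}--\ref{lem:stable} give the positive half of Theorem~\ref{thm:main}. Lemmas~\ref{lem:types}--\ref{lem:spectrum} prepare the negative half.

\begin{lemma}\label{lem:transfer}
Let $p,p'\in S_m$. Then $p'-p$ is a sum of terms $t(\one_l-\one_k)$, each with $t>0$, $p'_k<p_k$, $p'_l>p_l$, and
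\[
p+t(\one_l-\one_k)\in S_m,\qquad p'-t(\one_l-\one_k)\in S_m .
\]
Consequently, $p$ minimizes $\ip{\hat g}{\cdot}$ over $S_m$ if and only if $\hat g_l\ge\hat g_k$ for every transfer $\one_l-\one_k$ that is a feasible direction at $p$.
\end{lemma}

\begin{proof}
View $e'-e$ as a flow along the path of periods, with supply $p'_k-p_k$ at period $k$. Decompose it into paths from positive to negative supplies, each agreeing in sign with the flow on every arc it uses. Each path is a term of the stated form. Adding it to $(p,e)$, or subtracting it from $(p',e')$, leaves every coordinate between its two original values, so feasibility is kept. The last assertion follows by summing over the terms.
\end{proof}

The uniqueness argument in the next lemma is the exchange argument of \cite{HT}.

\begin{lemma}\label{lem:unique}
Every market has a unique equilibrium $p^*$. It is globally stable under the equal-speed process $\dot p_m=X_m(y)-p_m$.
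\end{lemma}

\begin{proof}
Existence follows from Brouwer's theorem. Let $p=X_m(y)$ and $p'=X_m(y')$, and take a term $t(\one_l-\one_k)$ from Lemma~\ref{lem:transfer}. If $y'_k\le y_k$ and $y'_l\ge y_l$, then optimality and A1 give the contradiction
\begin{align*}
g(y_k,p_k)&\le g(y_l,p_l)<g(y'_l,p'_l)\\
&\le g(y'_k,p'_k)<g(y_k,p_k).
\end{align*}
So $y'_k>y_k$ or $y'_l<y_l$ for every term, and hence
\begin{equation}\label{eq:sign}
\ip{\sgn(y'-y)}{X_m(y')-X_m(y)}\le0 .
\end{equation}
For two equilibria, summing \eqref{eq:sign} over $m$ gives $\|y'-y\|_1\le0$, and \eqref{eq:fit} gives uniqueness.

Under the stated process, $\dot y=p_L+\sum_mX_m(y)-y$. By \eqref{eq:sign}, $\frac{d}{dt}\|y-y^*\|_1\le-\|y-y^*\|_1$ almost everywhere. Each $p_m$ follows $X_m(y)$ through a stable linear filter, which proves the claim.
\end{proof}

The following test is classical in nomography and web geometry \cite{BB}.

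\begin{lemma}\label{lem:test}
The rule is separable if and only if $\partial_y\log\theta(y,p)$ does not depend on $p$.
\end{lemma}

\begin{proof}
The condition says that $\theta=u'(y)/v'(p)$ for some positive continuous $u',v'$. This follows from \eqref{eq:sep}. Conversely, if $\theta$ has this form, then in the coordinates $(u,v)$ the two partial derivatives of $g$ are equal and positive on a rectangle. So $g$ is a function of $u+v$ with positive derivative.
\end{proof}

\begin{lemma}\label{lem:stable}
If the rule is separable, then in every market $p^*$ is globally stable under each of the three standard dynamics, for every order of moves and all speeds.
\end{lemma}

\begin{proof}
Let $U'=u$ and $V'=v$, and define the strictly convex function
\begin{equation}\label{eq:Phi}
\Phi(p)=\sum_kU(y_k)+\sum_{m,k}V(p_{m,k}).
\end{equation}
Then $\partial\Phi/\partial p_{m,k}=\chi^{-1}(g_{m,k})$. By Lemma~\ref{lem:transfer}, first-order optimality on $S_m$ depends only on the order of the gradient's entries. Hence $B_m(p)$ is the unique minimizer of $\Phi$ over $p_m$, and $p^*$ is the unique minimizer of $\Phi$. By compactness, it suffices to show that $\Phi$ never increases and falls at a rate bounded below outside any neighborhood of $p^*$.

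For sequential best response, one cycle is a continuous map that strictly lowers $\Phi$ unless $p=p^*$. For continuous best response, convexity gives
\[
\dot\Phi\le-\sum_m\kappa_m\big[\Phi(p)-\Phi(B_m(p),p_{-m})\big].
\]
The right side is continuous, and negative for $p\ne p^*$.

For gradient play, Lemma~\ref{lem:transfer} writes $h_m$ as a positive combination of feasible transfers $\one_l-\one_k$ with $h_{m,l}>0>h_{m,k}$. The vector $-g_m-h_m$ lies in the normal cone and is orthogonal to $h_m$, so it is orthogonal to each of these transfers. Thus $g_{m,k}-g_{m,l}=h_{m,l}-h_{m,k}>0$. Let $c>0$ bound $(\chi^{-1})'$ from below on the relevant compact interval. Summing over the transfers gives
\[
\ip{\nabla_m\Phi}{h_m}\le c\ip{g_m}{h_m}=-c\|h_m\|^2 .
\]
Finally, $\|h_m\|\operatorname{diam}S_m\ge\max_{p'\in S_m}\ip{g_m}{p_m-p'}$. This maximum is continuous in $p$, and it is positive for some $m$ whenever $p\neq p^*$.
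\end{proof}

\subsection{A Market for Each Nonseparable Rule}

Suppose a firm is indifferent between two periods, with generation levels $Y,Y'$ and own powers $q,q'$, so that $g(Y,q)=g(Y',q')$. If the levels change by $\delta Y$ and $\delta Y'$, the firm restores indifference by transferring $\alpha\,\delta Y-\beta\,\delta Y'$ from the first period to the second, to first order, where
\begin{equation}\label{eq:rates}
(\alpha,\beta)=\frac{\big(g_y(Y,q),\ g_y(Y',q')\big)}{g_p(Y,q)+g_p(Y',q')}.
\end{equation}
Under a nonseparable rule, firms facing the same two levels can have different ratios $\alpha/\beta$.

\begin{lemma}\label{lem:types}
Suppose the rule is not separable. Then there are levels $A<B$ and powers $x_i,x_i'\in(-\rho,\rho)$, $i=1,2,3$, all nonzero and of one sign, with $g(A,x_i)=g(B,x_i')$ and the following properties. Let $(\alpha_i,\beta_i)$ be the corresponding rates \eqref{eq:rates}, let $a_i=\alpha_i+\beta_i$, and put
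\begin{equation}\label{eq:omega}
\zeta_0=\frac{2+a_1}{2+a_2},\qquad
\omega(\zeta)=\frac{\alpha_1+\zeta\alpha_2}{\beta_1+\zeta\beta_2}\cdot\frac{\beta_3}{\alpha_3}.
\end{equation}
Then $\zeta_0>1$, the map $\omega$ is not constant, and $\omega(\zeta_0)=1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:test} and continuity at $p=0$, there are $A$ and nonzero $x_1,x_2$ of one sign with $\partial_y\log\theta(A,x_1)\ne\partial_y\log\theta(A,x_2)$. After moving $A$ slightly and relabeling, we also have $\theta(A,x_1)>\theta(A,x_2)$.

For $B$ close to $A$ and $x$ between $x_1$ and $x_2$, the equation $g(B,x')=g(A,x)$ has a solution $x'$ of the same sign, continuous in $x$. Moreover $\partial x'/\partial B=-\theta$, so
\[
\frac{d}{dB}\log g_y(B,x')=\frac{g_{yy}}{g_y}-\frac{g_{yp}}{g_p}=\partial_y\log\theta .
\]
As $B\downarrow A$, it follows that $\alpha+\beta\to\theta(A,x)$ and
\[
\log(\beta/\alpha)=(B-A)\,\partial_y\log\theta(A,x)+o(B-A).
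\]
Fix $B>A$ so close that $a_1>a_2$ and $\alpha_1/\beta_1\ne\alpha_2/\beta_2$. The ratio $(\alpha_1+\zeta_0\alpha_2)/(\beta_1+\zeta_0\beta_2)$ lies between these two ratios. By continuity it equals $\alpha/\beta$ at some $x_3$ between $x_1$ and $x_2$.
\end{proof}

Next we build batteries that are each indifferent between exactly one prescribed pair of periods.

\begin{lemma}\label{lem:market}
Let $A<B$, let $J\ge4$ be even, and let $Y_0,\dots,Y_{J-1}\in\{A,B\}$. Take a finite list of triples $(j,q,q')$ with $0\le j\le J-2$ and $g(Y_j,q)=g(Y_{j+1},q')$, where $q,q'\in(0,\rho)$ for even $j$ and $q,q'\in(-\rho,0)$ for odd $j$.

Then there are a horizon, periods $k_0<\dots<k_{J-1}$, and a profile $y^*$ with $y^*_{k_j}=Y_j$, such that each triple has an initially empty battery, with feasible set $S$, and a schedule $p^*\in S$ satisfying:
\begin{enumerate}
\item $p^*_{k_j}=q$ and $p^*_{k_{j+1}}=q'$;
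\item the smallest face of $S$ containing $p^*$ is a segment with direction $d_j=\one_{k_{j+1}}-\one_{k_j}$;
\item if $\hat g$ is close enough to $(g(y^*_k,p^*_k))_k$ and $\ip{\hat g}{d_j}=0$, then every point of this segment minimizes $\ip{\hat g}{\cdot}$ over $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r<\bar r<\rho$ so that $|q|,|q'|<r$ and $|q|+|q'|\ne r$ for every triple. By A2, choose $D$ with $D\theta>2\bar r$ on $\R\times[-\bar r,\bar r]$. Differentiating $g$ along a line segment shows that
\begin{equation}\label{eq:gap}
y'\ge y+D,\ \ |p|,|p'|\le\bar r\ \Longrightarrow\ g(y',p')>g(y,p).
\end{equation}

\emph{Generation profile.} Take an even $\Lambda$ with $(\Lambda+4J)r<\Lambda\bar r$. Let $\ell_0,\dots,\ell_{J-1}$ be the $J$ even integers in $[\Lambda+2J,\Lambda+4J)$, with $\ell_0$ and $\ell_{J-1}$ the two largest. The horizon consists of period $k_0$, wave $0$, period $k_1$, wave $1$, and so on, ending with wave $J-1$. We call the periods $k_j$ \emph{shoulders}. Wave $i$ has $\ell_i$ periods, with \emph{offsets}
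\[
1,3,\dots,\ell_i-1,\ \ell_i,\ \ell_i-2,\dots,4,2
\]
in time order. For even $i$ it is a valley, with $y^*=A-D\cdot\text{offset}$. For odd $i$ it is a peak, with $y^*=B+D\cdot\text{offset}$.

Rank the periods around wave $i$ as follows. First come its own periods, by decreasing offset. Then come its two shoulders. Then come the periods on the adjoining slopes of the neighboring waves, by increasing offset; these offsets are even on the left and odd on the right. Every initial part of the ranking is a time interval. Along the ranking, $y^*$ rises around a valley and falls around a peak, by at least $D$ at each step except the step between the two shoulders.

\emph{Battery and schedule.} For the triple $(j,q,q')$, take capacity $E=\ell_jr+|q|+|q'|$, a slow rating $r$, and a fast rating $E/(\Lambda+\frac12)<\bar r$. The slow rating applies to charging if $j$ is even, and to discharging if $j$ is odd.

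The schedule fills the battery around each valley and empties it around each peak. Around wave $i\ne j$, it uses the periods in rank order, at full rating, until $E$ has been moved. Around wave $j$, it uses the whole wave at full rating and the shoulders at $q$ and $q'$. In all other periods it is idle. We call the interval used around a wave a \emph{run}.

A fast run ends at rank $\Lambda+1$, so it uses offsets of at least $2J$. A slow run ends at rank $\ell_j+1$ or $\ell_j+2$, so it enters a neighboring wave only at offsets of at most $\ell_j-\ell_i<2J$. Hence the runs are disjoint. They fit in the horizon because $\ell_0$ and $\ell_{J-1}$ are the largest lengths and $j\ne J-1$. Thus $p^*$ is feasible and 1) holds.

Every run other than that of wave $j$ has exactly one partly loaded period. This period is not a shoulder, since the $\ell_i$ are distinct and even. The active constraints fix the fully loaded periods, the idle periods, and the total of each run. Only the direction $d_j$ remains, which proves 2).

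\emph{Optimality.} We use shadow values, as in \cite{Cruise}. On a run, let $\mu_k$ be the entry of $\hat g$ at its partly loaded period; for wave $j$ the two such entries agree. On an idle period, let $\mu_k=\hat g_k$. By the ranking and \eqref{eq:gap}, the following strict inequalities hold for $\hat g=(g(y_k^*,p_k^*))_k$, and hence for nearby $\hat g$.
\begin{itemize}
\item $\hat g_k<\mu_k$ at full charging power, and $\hat g_k>\mu_k$ at full discharging power.
\item $\mu_k>\mu_{k-1}$ when $e_k=E$. Indeed, $y^*$ increases in steps of at least $D$ from the partly loaded period of a charging run, through the idle periods that follow, to the partly loaded period of the next run.
\item $\mu_k<\mu_{k-1}$ when $e_k=0$ and $0<k<K$, by the same argument on a descending slope.
\end{itemize}
For any $p'\in S$, summation by parts gives
\begin{align*}
\ip{\hat g}{p'-p^*}={}&\sum_k(\hat g_k-\mu_k)(p'_k-p^*_k)\\
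&+\sum_{k=1}^{K-1}(\mu_{k-1}-\mu_k)(e'_k-e_k).
\end{align*}
Every term is nonnegative, and $\ip{\hat g}{\cdot}$ is constant on the segment. This proves 3).
\end{proof}

For a nonseparable rule we now define a market $\mathcal M(n,N)$, using the data of Lemma~\ref{lem:types}. Let $J=4n$. Let the levels $Y_j$ repeat $(A,B,B,A)$ if $x_1>0$, and $(A,A,B,B)$ if $x_1<0$. For each $j\le J-2$, list the following triples:
\begin{itemize}
\item if $(Y_j,Y_{j+1})=(A,B)$, the triples $(j,x_1,x_1')$ and $(j,x_2,x_2')$, of types 1 and 2;
\item if $(Y_j,Y_{j+1})=(B,A)$, the triple $(j,x_3',x_3)$;
\item if $Y_j=Y_{j+1}$, the triple $(j,-x_1,-x_1)$.
\end{itemize}
The signs match the parity of $j$, so Lemma~\ref{lem:market} applies. Take $N$ firms for each triple and set $p_L=y^*-\sum_mp_m^*$. By 3), $p^*$ is the equilibrium.

From now on, $d_m,\alpha_m,\beta_m$ and $a_m=\alpha_m+\beta_m$ denote the direction and rates of firm $m$'s triple, while numerical subscripts still refer to Lemma~\ref{lem:types}. On the product of the segments, write $p_m=p_m^*+z_md_m$. The deviation $\delta y=\sum_mz_md_m$ is supported on the shoulders. We regard it as an element of $H=\{\psi\in\mathbb C^J:\sum_j\psi_j=0\}$. For a firm whose triple has index $j$, put
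\[
\hat z_m(\psi)=\alpha_m\psi_j-\beta_m\psi_{j+1},\qquad L_m\psi=-\hat z_m(\psi)\,d_m .
\]

By 3) and the implicit function theorem, near the equilibrium $B_m$ and $X_m$ are $C^2$ maps into the segment. They are found by equating the marginal payments at the two shoulders. To first order, the best response $z_m^+$ satisfies $z_m^+=\hat z_m(\delta y+(z_m^+-z_m)d_m)$. Since $\hat z_m(d_m)=-a_m$, this reads
\begin{equation}\label{eq:lin}
z_m^+-z_m=\frac{\hat z_m(\delta y)-z_m}{1+a_m}.
\end{equation}

\begin{lemma}\label{lem:spectrum}
For some $n$ and $N$, both of the following hold at the equilibrium of $\mathcal M(n,N)$.
\begin{enumerate}
\item Continuous best response with unit speeds has an eigenvalue with positive real part.
\item For some order of moves, one cycle of sequential best response has an eigenvalue of modulus greater than one.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\omega$ is a nonconstant M\"obius map with $\omega(\zeta_0)=1$, there are $\zeta_n\to\zeta_0$ with $\omega(\zeta_n)=e^{2\pi\ii/n}$. For large $n$, define $\psi$ by $\psi_0=1$ and
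\[
\frac{\psi_{j+1}}{\psi_j}=
\begin{cases}
\dfrac{\alpha_1+\zeta_n\alpha_2}{\beta_1+\zeta_n\beta_2},&(Y_j,Y_{j+1})=(A,B),\\[2mm]
\beta_3/\alpha_3,&(Y_j,Y_{j+1})=(B,A),\\
1,&Y_j=Y_{j+1}.
\end{cases}
\]
Then $\psi_{j+4}=e^{2\pi\ii/n}\psi_j$, so $\psi\in H$. If $m$ and $m'$ have types 1 and 2 and the same index $j$, then
\begin{equation}\label{eq:flux}
\hat z_m(\psi)+\zeta_n\hat z_{m'}(\psi)=0 .
\end{equation}
For all firms of other types, $\hat z_m(\psi)=0$.

We also need one observation. A combination of the $L_m$ with positive coefficients that involves every index $j$ is invertible on $H$. Indeed, the $d_j$ are linearly independent, so consecutive entries of a nonzero kernel vector have positive ratios, and its entries cannot sum to zero.

\emph{Part 1.} For $\operatorname{Re}s>0$, put
\[
c_m(s)=\frac1{1+(1+a_m)s},\qquad L(s)=\frac1N\sum_mc_m(s)L_m .
\]
The matrix $L(s)$ does not depend on $N$. Suppose $(I/N+L(s))\delta y=0$ for some nonzero $\delta y\in H$. Then $z_m=c_m(s)\hat z_m(\delta y)$ satisfies $\sum_mz_md_m=\delta y$, and by \eqref{eq:lin} it is an eigenvector with eigenvalue $s$.

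The ratio of $c_m(s)$ for type 2 to that for type 1 is a nonconstant M\"obius function of $s$, equal to $\zeta_0$ at $s=1$. So it equals $\zeta_n$ at points $s_n\to1$. For large $n$ we have $\operatorname{Re}s_n>0$, and $L(s_n)\psi=0$ by \eqref{eq:flux}. Thus $\det L(s)|_H$ vanishes at $s_n$. By the observation, it does not vanish for real $s>0$. By F3, for all large $N$ the function $\det(I/N+L(s))|_H$ has a zero with positive real part.

\emph{Part 2.} Call the firms not of type 1 \emph{followers}. There is one follower triple for each $j$. Hence there are weights $\eta_j>0$ with $\eta_{j+1}/\eta_j=\beta_m/\alpha_m$ for every follower $m$ of index $j=j(m)$. A follower's move \eqref{eq:lin} minimizes
\[
\sum_j\eta_j\,\delta y_j^2+\sum_{\text{followers}}\frac{\eta_{j(m)}}{\alpha_m}z_m^2
\]
over its own coordinate. Repeated sweeps of the followers therefore converge to the state in which $z_m=\hat z_m(\delta y)$ for each of them.

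Let $NL'$ and $NL''$ be the sums of $L_m$ over the followers and over the type 1 firms, respectively. In the limit state,
\begin{equation}\label{eq:settle}
\delta y=(I+NL')^{-1}\sum_{\text{type 1}}z_md_m .
\end{equation}
By the observation, $N(I+NL')^{-1}\to L'^{-1}$ on $H$. By \eqref{eq:flux}, $Q=-L'^{-1}L''$ satisfies $Q\psi=\zeta_n\psi$.

Let each of the $nN$ type 1 firms move once, in an order that passes through their $n$ triples $N$ times. Let the followers reach their limit state after each such move. We seek an eigenvalue $1/(1-\sigma)$ with $0<|1-\sigma|<1$. The $t$th mover, firm $m$, then changes from $(1-\sigma)z_m$ to $z_m$. Equations \eqref{eq:lin} and \eqref{eq:settle} give
\begin{align*}
z_m&=\hat z_m(\delta y^{(t-1)})/(1+a_1\sigma),\\
\delta y^{(t)}&=\Big(I-\frac{\sigma}{1+a_1\sigma}(I+NL')^{-1}L_m\Big)\delta y^{(t-1)} .
\end{align*}
Any nonzero solution with $\delta y^{(0)}=(1-\sigma)\delta y^{(nN)}$ yields an eigenvector: summing the increments and dividing by $\sigma$ recovers \eqref{eq:settle} at the end of the cycle, and hence at its start.

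As $N\to\infty$, the product of the $nN$ matrices converges, locally uniformly in $\sigma$, to $\exp(\sigma Q/(1+a_1\sigma))$. The determinant of the closing condition therefore converges to
\[
\det\Big[(1-\sigma)\exp\Big(\frac{\sigma Q}{1+a_1\sigma}\Big)-I\Big].
\]
This function is nonzero at $\sigma=1$. It vanishes wherever
\begin{equation}\label{eq:scalar}
(1-\sigma)\exp\big(\sigma\zeta/(1+a_1\sigma)\big)=1
\end{equation}
with $\zeta=\zeta_n$. For $\zeta=\zeta_0>1$, the left side of \eqref{eq:scalar} exceeds one for small $\sigma>0$ and is zero at $\sigma=1$, so there is a root in $(0,1)$. Apply F3 twice, first for large $n$ and then for large $N$, to obtain the required eigenvalue. By continuity of eigenvalues, it persists when each follower limit is replaced by sufficiently many sweeps.
\end{proof}

\subsection{Stability Theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
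Let the settlement rule satisfy A1 and A2.

\emph{(a)} If it is separable, then in every market the unique equilibrium is globally stable under sequential best response, continuous best response and gradient play, for every order of moves and all speeds.

\emph{(b)} If it is not separable, then there is a market, with all batteries initially empty, in which:
\begin{enumerate}
\item every admissible adjustment process is unstable at the equilibrium for some speeds $\kappa_m>0$;
\item under continuous best response with equal speeds, the generation profile $y$ fails to converge from almost every initial profile;
\item sequential best response is unstable for some periodic order of moves.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:stable}. For (b), take the market of Lemma~\ref{lem:spectrum}. Claim 3) follows from F2, applied on the product of the segments.

\emph{Claim 1).} Each face $S'_m$ contains firm $m$'s segment. The tangent cone of $S'_m$ is constant along the interior of this segment, and the largest subspace it contains is $\R d_m$. As a function of $z$, the map $\bar F_m$ takes values in this cone and vanishes at $z=0$. Its derivative at $0$ therefore takes values in $\R d_m$.

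By R3 and \eqref{eq:lin}, this derivative vanishes on the hyperplane $\hat z_m(\delta y)=z_m$. So it equals
\[
\lambda_m\big(\hat z_m(\delta y)-z_m\big)d_m
\]
for some real $\lambda_m$, and $\lambda_m\ne0$ by R4. Let $\kappa$ denote the diagonal matrix of speeds. The $z$-directions thus form an invariant subspace of $\kappa D\bar F(p^*)$.

If all $\lambda_m$ are positive, choose $\kappa_m=1/(\lambda_m(1+a_m))$. On this subspace we recover \eqref{eq:lin}, and Lemma~\ref{lem:spectrum} gives an eigenvalue with positive real part. If some $\lambda_m$ is negative, choose $\kappa_m=1$ and the other speeds small. There is then an eigenvalue near $-\lambda_m(1+a_m)>0$.

To restore the memory, use the speeds $\varepsilon\kappa$. For bounded $s$ and small $\varepsilon>0$, the number $\varepsilon s$ is an eigenvalue of \eqref{eq:process} if and only if
\[
\det\big[\kappa F_p-\kappa F_w(G_w-\varepsilon sI)^{-1}G_p-sI\big]=0 .
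\]
As $\varepsilon\to0$, the left side tends to $\det[\kappa D\bar F(p^*)-sI]$. By F3, the process has an eigenvalue with positive real part for small $\varepsilon$. By F1, applied in the affine hull of the state space, almost every nearby state leaves a fixed neighborhood of $(p^*,w^*)$.

\emph{Claim 2).} We may take unit speeds. The vector field is Lipschitz, so by Gr\"onwall's inequality each time-$t$ map has a Lipschitz inverse on its image. Preimages of null sets are therefore null. A convergent trajectory must tend to $p^*$, so at some integer time it lies in the null set given by F1 and Lemma~\ref{lem:spectrum}. Hence $p$ fails to converge from almost every start.

It remains to show that if $y$ tends to a limit $\bar y$, then $p$ converges. Strong convexity of $J_m$ gives $\ip{g_m}{B_m-p_m}\le-c\|B_m-p_m\|^2$, and so
\[
\tfrac{d}{dt}\Psi_{\bar y}(p_m)\le-c\|B_m-p_m\|^2+o(1).
\]
Here $B_m-p_m$ is a continuous function of $(y,p_m)$. At $y=\bar y$ it vanishes only at $p_m=X_m(\bar y)$, the minimizer of $\Psi_{\bar y}$. Outside any neighborhood of this point, $\Psi_{\bar y}$ thus eventually falls at a fixed rate. Hence $p_m\to X_m(\bar y)$.
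\end{proof}

Gradient play is admissible in this market, with $S_m'$ the segment. To see this, replace the two shoulder entries of $g_m$ by their average and apply property 3) of Lemma~\ref{lem:market}. It follows that, near $p^*$, $h_m$ is the projection of $-g_m$ on $\R d_m$, which satisfies R1--R4. So each of the three conclusions in (a) is, on its own, equivalent to separability. The process of Lemma~\ref{lem:unique} is admissible as well. Therefore ``some speeds'' in (b) cannot be replaced by ``all speeds'' or by ``equal speeds.''

The instability involves no undercutting. Each firm passes a price disturbance from one shoulder to the next, in the ratio $\alpha/\beta$. Under a separable rule this ratio is $u'(Y)/u'(Y')$ for every firm, so it does not matter who reacts first. Otherwise two types of firm use different ratios, and if they react with different lags, an oscillating disturbance is shifted in phase each time it is passed on. Once the shifts add up to a full turn over the horizon, the disturbance has zero net energy, and the storage fleet can sustain it.

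\section{Application to Marginal Pricing}\label{sec:app}

\subsection{Stable Supply Curves}

\begin{corollary}\label{cor:lmp}
Let $\pi$ be $C^3$ with $\pi'>0$. Suppose that $\gamma=\pi''/\pi'$ satisfies $|\gamma|\le\Gamma$, and let $0<\rho\le1/\Gamma$. Marginal pricing falls under part (a) of Theorem~\ref{thm:main} if $\pi(y)=b_0+b_1y$ or $\pi(y)=b_0+b_1e^{b_2y}$. For every other $\pi$ it falls under part (b), however small $\rho$ is.
\end{corollary}

\begin{proof}
Here $g=\pi(y)+p\pi'(y)$ and $\theta=1+p\gamma(y)$, so A1 and A2 hold. The function $\partial_y\log\theta=p\gamma'/(1+p\gamma)$ is independent of $p$ exactly when $\gamma$ is constant.
\end{proof}

Under these assumptions, part (b) applies to any curve that bends down near the minimal plant output and up near peak demand. It also applies to any curve that has been smoothly confined between a price floor and a price cap.

The instability requires enough storage relative to the curvature. Let $r_m=\max(r_m^+,r_m^-)$. In one period, the Jacobian of the firms' marginal payments has the quadratic form
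\[
\pi'\Big[\big(\textstyle\sum_m\xi_m\big)^2+\sum_m\xi_m^2+\gamma\big(\sum_m\xi_m\big)\sum_mp_{m,k}\xi_m\Big].
\]
By the Cauchy--Schwarz inequality, it is positive definite if $\Gamma^2\sum_mr_m^2<4$. The game is then strongly monotone. As in \cite{Rosen}, $\sum_m\|p_m-p_m^*\|^2/\kappa_m$ decreases to zero under gradient play, at any speeds.

\subsection{A Stable Correction}

\begin{corollary}\label{cor:fix}
Let $\pi=c_g'$ be $C^2$ with $\pi'>0$, and consider the rule
\begin{equation}\label{eq:fix}
\varphi(y,p)=\tfrac12\big[c_g(y+p)-c_g(y-p)\big].
\end{equation}
It falls under part (a) of Theorem~\ref{thm:main}, with no limit on the ratings, and
\[
|\varphi(y,p)-p\pi(y)|\le\tfrac16|p|^3\max_{|t-y|\le|p|}|\pi''(t)| .
\]
Its equilibrium schedules are those of marginal pricing with an affine supply curve.

Conversely, suppose a rule satisfies A1 and A2, has the stability in part (a), and equals $p\pi(y)+O(|p|^3)$ as $p\to0$ for each $y$. Then $g=\pi(y+v(p))$, where $v(0)=0$ and $v'(0)=1$.
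\end{corollary}

\begin{proof}
For \eqref{eq:fix} we have $g=\pi(y+p)$, which is separable with $\theta=1$. The bound is Taylor's theorem. The potential \eqref{eq:Phi} is $\frac12\sum_ky_k^2+\frac12\sum_{m,k}p_{m,k}^2$, the same as for marginal pricing with an affine curve.

For the converse, Theorem~\ref{thm:main} gives \eqref{eq:sep}. The expansion of $\varphi$ gives $g(y,0)=\pi(y)$ and $g_p(y,0)=\pi'(y)$. Thus $u'(y)/v'(0)=\theta(y,0)=1$. After an affine normalization, $u(y)=y$, $v(0)=0$, $v'(0)=1$ and $\chi=\pi$.
\end{proof}

Rule \eqref{eq:fix} uses only the supply curve, total generation and the firm's own power. It gives up an exactly uniform price, since the firms' unit prices differ at second order in their powers.

\subsection{A One-Day Example}

The markets $\mathcal M(n,N)$ are large. A much smaller instance is unstable under plain round-robin best response if each firm may also choose its initial state of charge. Lemmas~\ref{lem:transfer}, \ref{lem:unique} and \ref{lem:stable} remain valid in this variant, because the periods then form a cycle and a circulation does not change the schedule.

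Take marginal pricing with $\pi=\sinh$ and $K=24$, and let $\tanh Y=\frac13$. Consider two types of firm, $M/2$ of each, with capacity $\frac{29}{6}$. The first type has $r^+=\frac45$ and $r^-=0.98$. The generation profile and the first type's schedule repeat every 12 hours:
\[
\begin{array}{c|cccc}
k&0&1,\dots,5&6&7,\dots,11\\\hline
y^*_k&-Y&-4&Y&4\\
p^*_k&3/4&4/5&1/12&-29/30
\end{array}
\]
The second type has the ratings exchanged and the schedule $-p^*_{k-6}$. The net load is chosen to give $y^*$.

For the first type, the marginal payment is $\frac5{12}\cosh Y\approx0.44$ at both shoulders. It is negative in the valley and about $0.89$ in the peak. The shadow-value inequalities in the proof of Lemma~\ref{lem:market} thus hold strictly, and by symmetry they hold for the second type. So this profile is the equilibrium.

Number the shoulders $j=0,1,2,3$ cyclically. The first type transfers from $j$ to $j+1$ for even $j$, and the second for odd $j$. In both cases $(\alpha,\beta)=(\frac38,\frac{37}{72})$, and these transfers do not excite the other periods. Let the firms move in round-robin order, with alternating types. Suppose the $t$th mover's transfer at index $j$ deviates by $\ii^{\,j}\xi^{-t}$. The linearized best-response condition $z=\hat z(\delta y)$ becomes
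\[
P(\xi)=1+\big(\tfrac89-\tfrac5{36}\ii\xi\big)\big(1+\xi^2+\dots+\xi^{M-2}\big)=0 .
\]
If $P$ had no root with $|\xi|<1$, then $\operatorname{Re}(\xi P'/P)\le(M-1)/2$ on the unit circle, wherever $P\ne0$. At $\xi=e^{-2\pi\ii/M}$, however, $P=1$ and
\[
\operatorname{Re}(\xi P')=\frac M2\Big(\frac{5}{36\sin(2\pi/M)}-\frac89\Big).
\]
This is at least $M/2$ when $\sin(2\pi/M)\le\frac5{68}$. The equilibrium is therefore unstable for every even $M\ge86$. Under rule \eqref{eq:fix}, the same fleet and net load have a globally stable equilibrium.

\section{Conclusion}\label{sec:conc}

For lossless self-scheduling storage and settlement rules satisfying A1 and A2, stability in every market is decided by one property: separability of the marginal payment. When it holds, the standard dynamics converge globally. When it fails, there is a market that no admissible adjustment process stabilizes at all speeds. Marginal pricing has the property only for affine and exponential supply curves, so the stability of the usual linear model is exceptional. A third-order change in the payment restores it for any smooth curve with positive slope.

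The negative result is a worst-case statement, and it does not say how often observed fleets and net loads are unstable. We have also not treated conversion losses, uncertain net load, network constraints or price bids. Losses are a natural next step, because with them optimality no longer depends only on the order of the marginal payments.

\end{document}
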